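# Nontransitive Dice and the Limits of Black-Box Decomposition in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent influence diagram (MAID) with perfect recall can be solved one strongly connected component of its relevance graph at a time. Koller and Milch asked what the structure *inside* a component means, and whether it can be exploited. We answer this question for black-box algorithms, which evaluate strategy profiles and call an equilibrium solver on prescribed blocks of decisions. For utilities in [0,1], every relevance graph and every family of blocks, we determine exactly which per-decision regrets can be guaranteed at a cost independent of the domain sizes. Give each decision an independent die, allowing ties only within a block. The optimal guarantees are the probabilities that a decision is outrolled by one on which it relies. A generalization of backward induction attains them with at most one solver call per node and edge. Any guarantee that no dice provide costs Ω(√m) on domains of size m, and is PLS-hard when utilities are given by circuits. In particular, the optimal worst-case regret is zero if every component fits in a block, and exceeds 1/4 otherwise. On a directed n-cycle with single-decision blocks it is exactly 1/(4cos²(π/(n+2))).

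## 1 Introduction

Koller and Milch [2001] introduced MAIDs in order to expose structure that a game tree hides. Their central tool is the *relevance graph*, which records whose decision rules must be known before a given rule can be optimized. If this graph is acyclic, backward induction solves the game. Otherwise, their algorithm hands each strongly connected component (SCC) to a general game solver.

That algorithm treats a sparse component and a complete one alike. Koller and Milch pointed to three decisions that rely on one another in a cycle, and left open what such structure means and whether it can be used in computation. The question matters because the solver is the expensive step. We can often optimize one decision, or solve a game among a few, when solving the whole component is out of reach.

In this paper we determine what can be achieved from such smaller pieces. Backward induction numbers the decisions so that each has a higher number than those on which it relies. A cycle has no such numbering, but it can have *random* numbers that usually satisfy each requirement: there are three dice each of which usually beats the next. We show that dice can replace the topological order. Every assignment of independent dice yields an algorithm, and the regret at a decision is at most the probability that its requirement fails.

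This construction is also complete. In the worst case over MAIDs with a given relevance graph, no black-box algorithm whose cost is independent of the domain sizes does better, even if it is adaptive, randomized and computationally unbounded. Thus the SCC decomposition cannot be refined at such a cost: if one component is too large for the solver, the worst-case regret exceeds a quarter of the utility range. Above this level the internal structure of the component matters, and the dice measure its effect exactly. For the three-cycle, five single-decision optimizations give regret (3−√5)/2 ≈ 0.382, and this is optimal.

The same dice have a meaning that does not involve solvers. For simultaneous-move games on any directed graph, they determine the regrets attainable with bounded supports, with subquadratically many deterministic table lookups, and with countably many actions. Finally, if every cycle passes through a decision whose rule has boundedly many parameters, then single-decision optimization reaches *any* accuracy, at a cost independent of the other domains.

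## 2 MAIDs and Decomposition Algorithms

We use the following scenario as a running example.

**Example 1** Alice, Bob and Carol each choose a production plan from a very large set. Alice's profit depends on her plan and Carol's, Bob's on his plan and Alice's, and Carol's on her plan and Bob's. Each has a planning program that finds a best plan against any forecast. They would like to get near an equilibrium by running these programs a few times.

A MAID is a directed acyclic graph of chance, decision and utility variables with finite domains. Each chance variable has a conditional probability distribution (CPD) given its parents. Each decision and utility variable belongs to an agent. Utility variables have no children and are functions of their parents. We assume throughout that each agent's total utility lies in [0,1]. We write Pa(X) for the parents of X, and Fa(X) for Pa(X) ∪ {X}.

A *rule* for a decision D is a CPD for D given Pa(D). A *profile* σ assigns a rule σ_D to every decision. Agent a's expected utility EU_a(σ) is affine in each rule separately. An agent has *perfect recall* if her decisions can be ordered D₁, D₂, … so that Fa(D_i) ⊆ Pa(D_j) whenever i < j.

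Let D belong to a, and let 𝒰_D be the set of a's utility variables that descend from D. Another decision D′ is *s-reachable* from D if a new parent of D′ would be d-connected to 𝒰_D given Fa(D). We write Rel(D) for the set of these decisions, and say that D *relies on* them. The relevance graph R has an edge from D to each member of Rel(D). It has n nodes and r edges.

Every loopless directed graph R is a relevance graph. Give each node D its own agent, no parents, and one utility variable with parents D and the out-neighbors of D in R. We call such a simultaneous-move game a *simple MAID* on R.

**Definition 1** The *regret* of σ at a decision D of agent a is

reg_D(σ) = max [ EU_a(ρ₋D, δ) − EU_a(ρ) ],

where δ ranges over rules for D, and ρ over profiles that agree with σ on Rel(D) ∪ {D}. A rule δ is an *η-best reply* to σ if reg_D(σ₋D, δ) ≤ η. It is a *best reply* if this holds with η = 0.

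In a simple MAID this is the usual regret. With perfect recall it also controls deviations at several decisions.

**Proposition 1** *If agent a has perfect recall, no deviation from σ gains her more than the sum of reg_D(σ) over her decisions.*

*Proof.* Order her decisions as above. If i < j, then D_i ∉ Rel(D_j), since any path from a new parent of D_i to a utility variable is blocked at D_i or at a parent of D_i. Introduce the deviation at D₁, D₂, … in turn. Just before step j, the profile still agrees with σ on Rel(D_j) ∪ {D_j}. That step therefore gains at most the regret of σ at D_j. ∎

Best replies can be found by solving a single-decision influence diagram. This is a form of the soundness theorem of Koller and Milch. We include a proof because observations of probability zero need care.

**Proposition 2** *Suppose δ is optimal at D when the decisions in Rel(D) follow σ and all other decisions are uniformly random. Then δ is a best reply to σ.*

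*Proof.* Let A consist of Fa(D), 𝒰_D and their ancestors. Form the moral graph on A, in which every family is a clique, and delete Fa(D). Let K be the union of the components that meet 𝒰_D. Call X ∈ A∖{D} *inner* if Fa(X) meets K, and *outer* otherwise. An inner family is contained in K ∪ Fa(D).

Two sets are d-separated given a third exactly when the third separates them in the moral graph of the ancestral closure of all three [Lauritzen et al., 1990]. A new parent of D′ ∈ A is adjacent in that graph exactly to Fa(D′), and a new parent of D′ ∉ A is isolated. Hence the inner decisions are exactly Rel(D).

Summing out the inner and outer factors separately gives, for any profile ρ,

Σ_{U∈𝒰_D} E_ρ[U] = Σ_{pa} α(pa) Σ_d ρ_D(d | pa) β(pa, d).

Here α is a sum of products of outer CPD entries, and β involves only inner CPDs. The factor α does not depend on d. Indeed, each child of D in A has a directed path to 𝒰_D that avoids Fa(D), and so is inner. The agent's other utilities do not depend on ρ_D.

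If α(pa) > 0 for some choice of the outer rules, then α(pa) > 0 when they are uniform. At every such pa, the rule δ is therefore supported on the maximizers of β(pa, ·). So δ is optimal whatever the rules outside Rel(D) are. ∎

We now describe the available subroutine. A *block family* ℬ is a family of sets of decisions that contains all singletons and is closed under taking subsets. Its members are the sets that our solver can handle.

**Definition 2** For B ∈ ℬ, a profile σ and weights p ∈ (0,1]^B, the call SOLVE(B, σ, p) returns rules (δ_D) for D ∈ B, each of which is a best reply to the profile τ given by

τ_D = (1−p_D)σ_D + p_D δ_D for D ∈ B,  τ_D = σ_D otherwise.

An answer always exists. Consider the finite game whose players are the members of B and whose pure strategies are deterministic rules. Player D receives her agent's expected utility when D uses δ_D, the decisions in Rel(D) follow τ, and the rest are uniform. By Proposition 2, any Nash equilibrium of this game is an answer.

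When all weights are 1, the call solves B with the other decisions held fixed, as in the algorithm of Koller and Milch. When B is a singleton, it returns a best reply, and the weight plays no role.

**Definition 3** A *decomposition algorithm* is given the graph and the domains of a MAID. It learns about the numerical parameters only through SOLVE and through EVAL(σ), which returns all expected utilities. It writes every rule, in its calls and in its output, as an explicit mixture of deterministic rules and previously returned rules. Its *cost* is the total number of terms in these mixtures. It *attains* ε ∈ [0,1]ⁿ on a MAID if, for every correct way of answering its calls, with probability at least 1/2 its output satisfies reg_D ≤ ε_D for all D.

All other computation is free. The model covers the SCC algorithm, fictitious play, and double oracle methods [McMahan et al., 2003].

## 3 Dice and Relevance Graphs

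**Definition 4** A *system of dice* for (R, ℬ) is a family of independent, finitely supported real random variables T_D, one for each decision, such that for every t the set

B_t = {D : P(T_D = t) > 0}

belongs to ℬ. The possible values of T_D are its *faces*. The *loss* of D is

ℓ_D = P(T_{D′} > T_D for some D′ ∈ Rel(D)).

The *dice region* L(R, ℬ) is the set of ε ∈ [0,1]ⁿ for which some system has ℓ_D ≤ ε_D for all D.

We omit ℬ when it has no block larger than a singleton. In that case no two dice share a face.

**Example 2** Let θ = (3−√5)/2, so that (1−θ)² = θ. Alice's die shows 1 with probability θ, and 4 otherwise. Bob's shows 5 with probability θ, and 2 otherwise. Carol's always shows 3.

Alice loses to Carol when she rolls 1. Bob loses to Alice when he rolls 2 and she rolls 4. Carol loses to Bob when he rolls 5. All three losses equal θ.

Few faces are ever needed.

**Proposition 3** *Every system can be replaced, without increasing any loss, by one in which T_D has at most 1 + |{D′ : D ∈ Rel(D′)}| faces. The dice then have at most n + r faces in total, and L(R, ℬ) is compact. If ε ∉ L(R, ℬ), there is γ > 0 such that*

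*every system has a decision D with ℓ_D ≥ ε_D + γ.*  (1)

*Proof.* Fix all dice except T_D. Every loss is linear in the probabilities of the current faces of T_D. Minimize ℓ_D subject to these probabilities being nonnegative, summing to 1, and leaving ℓ_{D′} unchanged for each D′ that relies on D. A basic optimal solution has no more positive entries than there are equations. No other loss changes, and the sets B_t can only shrink. Do this for each D in turn.

Only the order of the faces matters, so we may take them from {1, …, n+r}. The systems with these faces form a finite union of products of simplices, on which the losses are continuous. This gives compactness. If ε ∉ L(R, ℬ), then max_D (ℓ_D − ε_D) is positive on this compact set. Its minimum γ satisfies (1). ∎

## 4 Computing Approximate Equilibria

The dice of Example 2 can be read as a schedule. Alice picks a first plan, Bob replies to it, and Carol replies to Bob. Alice then replies to Carol, and mixes her old and new plans with weights θ and 1−θ. Finally Bob replies to this mixture, and gives his new plan weight θ.

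In general we compute one rule for each face. It is a best reply to the rules at faces no higher than its own.

**Algorithm 1**

*Given a MAID with relevance graph R, and a system of dice for (R, ℬ):*

1. Let σ be any deterministic profile.
2. For each face t, in increasing order:
   - Let p_D = P(T_D = t) / P(T_D ≤ t) for D ∈ B_t.
   - Let (δ_D^t) = SOLVE(B_t, σ, p).
   - Replace σ_D by (1−p_D)σ_D + p_D δ_D^t for each D ∈ B_t.
3. Output σ.

If each SCC has its own constant face, in a topological order, this is the algorithm of Koller and Milch.

**Theorem 1 (Soundness)** *On every MAID with relevance graph R, the output of Algorithm 1 satisfies reg_D ≤ ℓ_D for all D. If the solver returns only η-best replies, it satisfies reg_D ≤ ℓ_D + η. Hence every ε ∈ L(R, ℬ) is attained deterministically with at most n + r exact solver calls, at cost O((n+r)²).*

*Proof.* Let σ^t be the profile after face t is processed. By induction on t,

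σ_D^t = E[ δ_D^{T_D} | T_D ≤ t ] whenever P(T_D ≤ t) > 0.  (2)

In particular, the output rule at D is E[δ_D^{T_D}].

Fix a decision D of agent a, a rule δ for D, and a profile ρ that agrees with the output on Rel(D) ∪ {D}. Let t be a face of T_D, and let ξ be a tuple of rules for Rel(D). Define g_t(ξ) as a's gain from using δ instead of δ_D^t, when Rel(D) follows ξ and all remaining decisions follow ρ. Then g_t ≤ 1, and g_t is affine in each rule of ξ.

Let Ξ be the random tuple that gives each D′ ∈ Rel(D) the rule δ_{D′}^{T_{D′}}. By independence,

EU_a(ρ₋D, δ) − EU_a(ρ) = Σ_t P(T_D = t) E[g_t(Ξ)].

Let W_t be the event that T_{D′} ≤ t for all D′ ∈ Rel(D). If P(W_t) > 0, the dice remain independent given W_t. By (2), E[g_t(Ξ) | W_t] is then the value of g_t at the rules of σ^t. This is at most η, since δ_D^t is an η-best reply to σ^t.

In all cases, therefore, E[g_t(Ξ)] ≤ η + 1 − P(W_t). Averaging over t gives η + ℓ_D. The last claim follows from Proposition 3. ∎

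The schedule depends only on the graph and the blocks, and it never inspects a payoff. One might expect an adaptive algorithm to do better. The next theorem shows that it cannot, unless its cost is exponential in the number of bits needed to name an action.

**Theorem 2 (Completeness)** *Fix R, ℬ and ε ∈ [0,1]ⁿ outside L(R, ℬ).*

*(a) A decomposition algorithm that attains ε on all simple MAIDs on R with domains of size at most m has worst-case cost Ω(√m).*

*(b) Suppose instead that calls and outputs may contain arbitrary rules, and that only calls are counted. If EVAL is accurate only to within a fixed η > 0, and SOLVE returns only η-best replies, then Ω(m^{1/3}) calls are needed.*

*(c) For simple MAIDs on R with utilities given by Boolean circuits, it is PLS-hard to find an explicitly listed profile with reg_D ≤ ε_D for all D. This holds even if we are also given an exact polynomial-time implementation of SOLVE for listed profiles.*

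*Proof.* All three parts use *ranking games*. Each action has a rank in a totally ordered set. Decision D earns 1 if its rank is at least that of every decision in Rel(D), and 0 otherwise.

Under any profile the ranks are independent. If they form a system of dice, then D's expected utility is 1 − ℓ_D. By (1), in that case

some decision D earns at most 1 − ε_D − γ.  (3)

Fix a total order on ℬ, and compare pairs lexicographically.

*Parts (a) and (b).* Put η = 0 in (a). In (b) we may assume η < γ, since more accurate answers are still correct. Let Q bound the cost in (a), and the number of calls in (b). Put H = Q + 1, and regard the output as call number H.

The actions of D are the triples (i, x, B) with 1 ≤ i ≤ H, 1 ≤ x ≤ N and D ∈ B ∈ ℬ, where N is chosen below. We call i the *level*. Draw keys x₁, …, x_H independently and uniformly from {1, …, N}. An action is *valid* if x = x_i, and its rank is then (i, B). The invalid actions of D have rank (0, {D}). Decisions that share a rank lie in a block, so (3) holds for every profile.

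Call an action *heavy* in a profile if its probability exceeds η/(n|ℬ|H). The valid actions that are not heavy have total probability at most η. We answer calls as follows.

- EVAL treats valid actions that are not heavy as invalid. Its error is at most η.
- SOLVE(B, σ, p) finds the highest level i of a heavy valid action, with i = 0 if there is none. If i < H, it returns (i+1, x_{i+1}, B) for each D ∈ B. This action earns at least 1 − η against τ, so the answer is correct. If i = H, it returns any exact answer.

Call number j is *lucky* if it contains a heavy valid action of level at least j. Fix the algorithm's random choices. Consider a modified run in which call j is answered as though all its actions of level at least j were invalid. Stop this run if it would exceed the budget Q. It agrees with the real run up to the moment when the first lucky call is made.

In the modified run, call j depends only on x₁, …, x_{j−1}. Each of its heavy actions of level at least j is therefore valid with probability 1/N. The total number of heavy actions in all calls is at most Z, where Z = Q in (a) and Z = n²|ℬ|H²/η in (b). With N = ⌈4Z⌉, a lucky call occurs with probability at most 1/4.

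If the output is not lucky, every D can earn at least 1 − η by switching to (H, x_H, {D}). By (3), some D has regret at least ε_D + γ − η > ε_D. Hence, for some choice of keys, the algorithm succeeds with probability at most 1/4. The domains have size at most HN|ℬ|, which is O(Q²) in (a) and O(Q³) in (b).

*Part (c).* We reduce from the generic problem of the class PLS [Johnson et al., 1988]. Given circuits f: {0,1}^b → {0,1}^b and V: {0,1}^b → ℕ, the task is to find a *local optimum*, meaning an x with V(f(x)) ≤ V(x).

The actions of D are the pairs (x, B) with D ∈ B ∈ ℬ. The rank of (x, B) is ∞ if x is a local optimum, and (V(x), B) otherwise. The utilities have circuits of polynomial size.

To answer SOLVE(B, σ, p), scan the strings listed in σ. If one is a local optimum x, return (x, B) for every D ∈ B. Otherwise take a listed x with largest V(x), and return (f(x), B) for every D ∈ B. In both cases the returned actions earn 1 against τ, so the answer is exact.

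If a profile lists no local optimum, its ranks form a system of dice, and (3) applies. Yet every decision can earn 1, because a local optimum exists. So every profile with regrets at most ε lists a local optimum. ∎

Theorems 1 and 2 give the promised characterization: *ε can be attained on all MAIDs with relevance graph R at bounded cost if and only if ε ∈ L(R, ℬ).*

## 5 Structure Within a Component

We can now read the effect of cycles from the dice. Let θ(R, ℬ) be the least θ such that (θ, …, θ) ∈ L(R, ℬ). This is the best uniform regret guarantee available at bounded cost.

**Theorem 3**

*(a) If every SCC of R belongs to ℬ, then θ(R, ℬ) = 0. Otherwise θ(R, ℬ) > 1/4.*

*(b) The minimum of Σ_D ε_D over L(R, ℬ) is the least number of nodes whose deletion from R leaves every SCC in ℬ. For singleton blocks, it is the size of a minimum feedback vertex set.*

*(c) If R is a directed cycle on n ≥ 2 nodes, then θ(R) = 1/(4cos²(π/(n+2))).*

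*(d) If each decision relies on at most Δ others, then θ(R) ≤ Δ/(Δ+1). Equality holds for the complete graph on Δ+1 nodes.*

*(e) Let d be the largest minimum out-degree of a nonempty induced subgraph of R. If d ≥ 1, then*

1/(e(d+1)) ≤ 1 − θ(R) ≤ (1 + ln(d+1))/d.

*Proof.* (a) In the first case, give each SCC its own constant face, higher than the faces of the SCCs on which it relies.

In the second case, let C ∉ ℬ be an SCC, and take any system. Let t_D be the least t with P(T_D ≤ t) ≥ 1/2. This is a face of T_D. The values t_D are not all equal on C, since otherwise C ⊆ B_t for some t. By strong connectivity, some D ∈ C relies on a D′ with t_D < t_{D′}. Then

ℓ_D ≥ P(T_D ≤ t_D) · P(T_{D′} > t_D) > 1/4.

(b) The sum of the losses is the expected number of decisions that lose. After any roll, delete these decisions. Faces do not increase along the remaining edges, so each remaining SCC shows a single face and belongs to ℬ. This proves the lower bound. For the upper bound, give the nodes of a minimum deletion set distinct constant faces below all others, and treat the rest as in (a).

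(c) Let D_i rely on D_{i−1}, and D₁ on D_n. Put φ = π/(n+2) and

y_i = sin(iφ) / (2 cos φ · sin((i+1)φ)) for 0 ≤ i ≤ n.

Then y₀ = 0 and y_n = 1. For 1 ≤ i ≤ n,

1 − y_{i−1} = sin((i+1)φ) / (2 cos φ · sin(iφ)) > 0.

Let the die of D_i show i with probability y_i, and n + i otherwise. Its loss is y_i(1 − y_{i−1}) = 1/(4cos²φ).

For the lower bound we use the solution of the nontransitive dice problem [Komisarski, 2021]. It states that independent real random variables X₁, …, X_n, with n ≥ 3 and X₀ = X_n, satisfy min_i P(X_i > X_{i−1}) ≤ 1 − 1/(4cos²φ). For n = 2, the two losses sum to 1.

(d) Let the die of the i-th decision be uniform on {jn + i : 1 ≤ j ≤ N}. As N grows, the loss of D tends to |Rel(D)|/(|Rel(D)|+1). The bound follows because L(R) is closed. Equality for complete graphs follows from (b).

(e) By repeatedly removing a node of least out-degree, order the decisions so that each relies on at most d later ones. Let the i-th die show i with probability 1/(d+1), and −i otherwise. It avoids losing with probability at least (1/(d+1))(d/(d+1))^d ≥ 1/(e(d+1)).

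Conversely, take any system and spread its faces uniformly over short disjoint intervals. This preserves the losses and makes the distribution functions continuous. Let C induce a subgraph of minimum out-degree d, and put y = (d+1)^{−1/d}. Choose t so that the maximum of P(T_D ≤ t) over D ∈ C equals y. A decision attaining this maximum has

ℓ_D ≥ y(1 − y^d) = yd/(d+1) ≥ 1 − (1 + ln(d+1))/d. ∎

Longer cycles are thus easier. The values for n = 2, 3, 4 are 1/2, (3−√5)/2 and 1/3. They decrease to 1/4, so the constant in (a) is sharp.

The dice region also arises in three questions that make no reference to a solver.

**Theorem 4** *For a fixed graph R and ε ∈ [0,1]ⁿ, the following are equivalent.*

*(i) ε ∈ L(R).*

*(ii) There is an s such that every finite simple MAID on R has a profile with regrets at most ε in which each decision uses at most s actions.*

*(iii) Some deterministic algorithm finds a profile with regrets at most ε, in every simple MAID on R with domains of size m, after reading o(m²) entries of the utility tables. Its output may have any support.*

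*(iv) For every η > 0, every simple MAID on R with countable domains has a profile with reg_D ≤ ε_D + η for all D, regret being defined by a supremum.*

*When these conditions hold, O(m) entries suffice in (iii).*

*Proof.* Assume (i), and run Algorithm 1 with pure best replies. The supports are bounded by Proposition 3, so each best reply requires O(m) entries. This gives (ii) and (iii). With countable domains, pure η-best replies exist, and the proof of Theorem 1 gives (iv).

Now assume that (i) fails, and take γ from (1).

*Failure of (ii).* Anbalagan et al. [2015, Theorem 4.4] show that, for all k and l, some finite digraph has no directed cycle shorter than k, while every set of at most l vertices has a common in-neighbor. Take k = ns + 1 and l = ns. Let the actions be the vertices. Decision D earns 1 if its vertex has an arc to the vertex of every decision in Rel(D), and 0 otherwise.

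A profile with supports of size at most s uses at most ns vertices, and these induce an acyclic subgraph. Give the pairs (decision, used vertex) distinct ranks that decrease along arcs. The ranks form a system of dice, and D earns at most 1 − ℓ_D. A common in-neighbor of the used vertices earns 1. By (1), some regret exceeds its bound.

*Failure of (iv).* Use the ranking game in which D chooses x ∈ ℕ and receives rank (x, {D}). Any profile defines dice with countably many faces. Condition each on x ≤ N, apply (1), and let N grow. This shows that some D earns at most 1 − ε_D − γ. Choosing ever larger numbers earns arbitrarily close to 1. So (iv) fails for η < γ.

*Failure of (iii).* Put λ = γ/4 and c = ⌈λm⌉. Suppose the algorithm reads at most λm²/2 entries, none of them twice. We regard actions of different decisions as distinct.

An action is *open* until it has occurred in c of the entries read. It then *closes* and receives a new rank, above all ranks given so far. When an entry of D's table is read, we answer 1 if all its actions for Rel(D) are closed, and its action for D is open or outranks them all. Otherwise we answer 0. At the end, we give the open actions distinct ranks above the closed ones.

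The output σ now defines a system of dice. Choose D with ℓ_D ≥ ε_D + γ. At least m/2 actions of D are still open. For such an action z, let h(z) be the σ-probability of those tuples y for Rel(D) for which the entry (z, y) was answered 0.

Fix y. Each such answer was given while some action in y was open. The action of y that stayed open longest occurs in all these entries, so there are at most c of them. Hence Σ_z h(z) ≤ c, and some open z satisfies

h(z) + σ_D(z) ≤ 2(c+1)/m ≤ γ/2 + 4/m.

Set the unread entries (z, y) of D's table to 1, and all other unread entries to 0. Then z earns 1 − h(z). In every entry answered 1, the action of D outranks the others, so σ earns D at most 1 − ℓ_D + σ_D(z). The regret at D is at least ε_D + γ/2 − 4/m. This exceeds ε_D when m > 8/γ. ∎

So far, every decision has been allowed an arbitrarily large rule. Suppose instead that Carol only decides whether to open her factory. We could run the schedule for many values of her probability of opening, and then search for a consistent value. This idea removes every cycle through a small decision.

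The rule at D has (|dom(D)| − 1)·|dom(Pa(D))| free parameters. Write R − S for R with the nodes in S deleted.

**Theorem 5** *Let the blocks be singletons, and let S be a set of decisions.*

*(a) Suppose the rules in S have k ≥ 1 free parameters in total. Let ε ∈ L(R − S), 0 < η < 1 and M = ⌈4nk/η⌉. A deterministic decomposition algorithm of cost M^{O(k(n+r))} achieves regret at most η on S, and at most ε_D + η at each D ∉ S.*

*(b) If ε ∉ L(R − S), then guaranteeing regret at most ε_D at each D ∉ S costs Ω(√m), even if the decisions in S are binary and have no parents.*

*In particular, when only the rules in S have bounded size, every accuracy is attainable at bounded cost if and only if every cycle of R meets S.*

*Proof.* (a) Measure the distance between two rules by the largest total variation distance over parent instantiations. By coupling, moving one rule a distance u changes each expected utility by at most u.

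We parametrize the rules in S by x ∈ [0,1]^k. Consider a distribution on q actions, with coordinates x₁, …, x_{q−1}. Give action i < q the smaller of x_i and the probability not yet assigned, and give the remainder to action q. Call the resulting rules μ(x). The map μ is 1-Lipschitz for the ℓ₁ norm on x. If x is the vector of free parameters of some rules, then μ(x) returns those rules.

Take dice for R − S with losses at most ε and with F ≤ n + r faces. We run Algorithm 1 for all x at once, holding the rules in S at μ(x). Let σ^j(x) be the profile after j faces. We maintain that each of its rules is M^j-Lipschitz in x. This holds for j = 0.

Suppose the j-th face belongs to D. At every point z of the grid of mesh M^{−j}, ask for a best reply at D to σ^{j−1}(z). Interpolate the answers multilinearly on each grid cell, obtaining an M^j-Lipschitz rule δ^j(x). Use δ^j(x) in the update of Algorithm 1. The update weights do not depend on x, so the Lipschitz bound is maintained.

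If z is a corner of a cell containing x, each rule of σ^{j−1}(z) is within k/M of the corresponding rule of σ^{j−1}(x). The answer at z is therefore a (2nk/M)-best reply at x. So is any mixture of such answers, and 2nk/M ≤ η/2. The proof of Theorem 1, with the rules in S held fixed, now gives

reg_D(σ^F(x)) ≤ ε_D + η/2 for all x and all D ∉ S.

Interpolate once more, with mesh M^{−F−1}, to obtain rules ψ(x) for S that are (η/2)-best replies to σ^F(x). The map from x to the free parameters of ψ(x) is continuous. By Brouwer's theorem it has a fixed point, at which μ = ψ. By the Lipschitz bounds, some point x of the grid of mesh M^{−F−2} has every rule of μ(x) within 2k/M ≤ η/2 of the corresponding rule of ψ(x).

Both maps are known, so we can find such an x without further calls. Output σ^F(x). Its regret on S is at most η. We made at most (F+n)(M^{F+1}+1)^k calls, each with O((n+r)2^k) terms.

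(b) Use the games of Theorem 2(a) on R − S. Add the decisions in S with constant utilities, and add the remaining edges of R without letting them affect any utility. Calls on the enlarged game can be answered by calls on the original one.

The final claim follows from Theorem 3(a), applied to R − S. ∎

## 6 Discussion and Future Work

We have characterized the regrets that black-box decomposition can guarantee at bounded cost, for every relevance graph and block family. The SCCs decide whether the guarantee can be zero. When it cannot, the structure inside the components decides its value, through a question about independent dice.

The closest earlier work concerns normal-form games, whose relevance graphs are complete. Daskalakis et al. [2009] obtained regret 1/2 for two players from two best replies. Feder et al. [2007] showed that bounded supports can do no better. Briest et al. [2008] and Hémon et al. [2008] proved both statements for n players, with the value 1 − 1/n, and Briest et al. also combined best replies with a two-player solver. Fearnley and Savani [2016] proved the quadratic deterministic query bound below 1/2 for two players. Theorem 4 extends these support and query thresholds to all directed graphs and all vectors of regrets.

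Algorithm 1 is related to Conitzer's [2009] analysis of fictitious play. Its use of truncated distributions also resembles the cognitive hierarchy model of Camerer et al. [2004], in which each level replies to the levels below it. Here the distribution of levels is designed separately for each decision, from the graph.

Our ranking games descend from the game of naming the larger integer [Wald, 1945], which Zhang and Sandholm [2024] used against the double oracle algorithm. Hazan and Koren [2016] introduced the best-response cost model that Definition 3 extends. They proved a bound of order √m, up to logarithms, for zero-sum games, and drew the connection to local search. The cyclic dice problem goes back to Steinhaus and Trybuła [1959] and Usiskin [1964], and its exact value is due to Bogdanov [2010] and Komisarski [2021]. Our contribution in Theorem 3(c) is its meaning for games.

Directed structure has also been used to count totally mixed equilibria [Datta, 2006], and to classify the complexity of finding pure ones [Jiang and Safari, 2010]. Blum et al. [2006] exploit the structure of a MAID inside a numerical solver. That work is complementary to ours, since it can supply the subroutine SOLVE.

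Our results have limits, which suggest three further questions. First, the lower bounds do not exclude polynomial-time algorithms that read entire utility tables. For two players such algorithms reach regret arbitrarily close to 1/3 [Deligkas et al., 2023]. We do not know how the best polynomial-time guarantee depends on the length of a cycle.

Second, completeness is a worst-case statement over MAIDs with a given relevance graph, and it concerns regret at single decisions. A particular diagram may allow more. For agents with several decisions, the sum in Proposition 1 need not be tight.

Finally, Theorem 5 uses only singleton blocks, because its proof averages best replies. An average of equilibria of a larger block need not be an equilibrium. It remains open what can be attained when small decisions and larger blocks are available together.
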